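# Generalizing Programs via Subsumption in the Fewest Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz proved that a program $P_1$ subsumes a program $P_2$ iff some chain of their learning operators maps $P_2$ into $P_1$. In this paper we characterize, for every $n\ge1$, when $n$ operators suffice. The criterion rests on an exact formula for the least number of one-variable steps into which a substitution can be split. We then determine how well the length of a shortest chain can be estimated. If the clauses of $P_1$ are acyclic, a chain at most twice as long as the shortest can be found in polynomial time, and every constant factor below two is NP-hard to achieve. For arbitrary clauses, it is NP-hard to tell the previously known lower bound from the upper bound, even when a subsuming substitution is given. The hardness results hold in a fixed language with one binary function symbol.

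## 1 Introduction

A learning system based on clausal logic passes from one hypothesis to another by applying operators, and the number of applications measures how far apart the two hypotheses are. These moves are most often guided by the subsumption order $\succeq$, studied by Plotkin [17]. Complete families of operators for this order have been examined by van der Laag and Nienhuys-Cheng [21], among others.

Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [9] introduced the *Learning Operators under Subsumption* (LOS). Their main result is that $P_1\succeq P_2$ iff some chain of these operators maps $P_2$ into $P_1$. The lengths of the shortest chains define a distance $dc$ on clauses and a distance $dp$ on programs. They show that $dc$ is computable, by a search through the decompositions of a substitution. They also show that if $C_1\succeq C_2$ and $C_1\not\subseteq C_2$, then, with $V_i=Var(C_i)$,

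$$|V_1- V_2|\ \le\ dc(C_2,C_1)\ \le\ \min\{2|V_1|,\ |V_1|+|V_2|\}.\tag{1}$$

In this paper we replace the existence of a chain by a criterion for each length. To a substitution $\theta$ with $|\theta|$ bindings we attach an explicit system of rules on its subterms, and we write $\tau(\theta)$ for the least number of axioms from which these rules derive everything. Our main result, Theorem 3, states for every $n\ge1$:

> $P_2$ can be mapped into $P_1$ by $n$ operators iff for every $D\in P_2$ there are $C\in P_1$ and $\theta$ with $C\theta\subseteq D$ and $|\theta|+\tau(\theta)\le n$.

Leaving $n$ free gives back the operational characterization in [9].

The second part of the paper uses this criterion to study algorithms. For acyclic clauses we obtain a polynomial-time estimate within a factor of two, and we prove that no smaller constant is possible unless P = NP. For unit clauses the distance is polynomial-time computable when all function symbols have arity at most one. With one binary symbol it is NP-hard, although fixed-parameter tractable in the distance. For arbitrary clauses, it is NP-hard to distinguish the two ends of (1). One further statement, the optimality of the factor two for unit clauses, assumes the Unique Games Conjecture. Nothing else depends on that conjecture.

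## 2 Preliminaries

We follow the notation of [9]. The language has infinitely many variables. A *clause* is a finite set of literals, and a *program* is a non-empty finite set of non-empty clauses. Terms are written as trees, and $N$ denotes the size of the input of an algorithm.

Substitutions act on the right, so $\theta\eta$ means $\theta$ followed by $\eta$. The finite set $Dom(\theta)$ consists of the variables moved by $\theta$, and $|\theta|$ is its size. The terms $x\theta$ with $x\in Dom(\theta)$ are the *targets* of $\theta$, and $Ran(\theta)$ is the set of variables occurring in them. A substitution $\{x/t\}$ is *elementary* if $x\notin Var(t)$.

A *matcher* from $C$ to $D$ is a substitution $\theta$ with $Dom(\theta)\subseteq Var(C)$ and $C\theta\subseteq D$. We write $C\succeq D$ if a matcher exists, and $P_1\succeq P_2$ if each clause of $P_2$ is subsumed by a clause of $P_1$. The set of positions of $t$ in a literal $L$ is $Pos(L,t)$, and $L[P\leftarrow x]$ is the result of putting $x$ at the positions in $P$.

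A *feedback set* of a digraph $H$ is a set of vertices meeting every directed cycle, loops included. The least size of such a set is $fvs(H)$.

**Definition 1.** A *rule system* $\mathcal R$ on a finite set $S$ gives, for each $s\in S$, a non-empty family $\mathcal R(s)$ of subsets of $S$, the *premise sets* of $s$. A set $T\subseteq S$ *generates* $\mathcal R$ if the elements of $S-T$ can be listed so that each has a premise set made of elements of $T$ and earlier elements of the list. The least size of a generating set is $ax(\mathcal R)$.

The premise set $\{s\}$ can never be used to derive $s$, so requiring $\mathcal R(s)\ne\emptyset$ is no restriction. Forward chaining decides in polynomial time whether $T$ generates $\mathcal R$, and finds a list if it does. Deciding $ax(\mathcal R)\le k$ is the problem Minimum Axiom Set, which is W[P]-complete with parameter $k$ [1].

A *selection* $\alpha$ picks one set $\alpha(s)\in\mathcal R(s)$ for each $s$. Its digraph $H_\alpha$ has vertex set $S$ and an arc $a\to s$ for each $a\in\alpha(s)$.

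**Lemma 1.** *A set $T$ generates $\mathcal R$ iff it is a feedback set of some $H_\alpha$. Hence $ax(\mathcal R)=\min_\alpha fvs(H_\alpha)$.*

*Proof.* Given a list, select the premise sets it uses, and select arbitrarily on $T$. Every arc of $H_\alpha-T$ then goes forward in the list. Conversely, a topological order of $H_\alpha-T$ is a suitable list. ∎

## 3 The Operators and the Weight of a Substitution

We recall the operators of [9] and translate them into substitutions.

**Definition 2.** An *assignment* $\Delta$ maps each literal $L$ to a family of subsets of $Pos(L,t)$, where the term $t$ is the same for all $L$. If $x\notin Var(L)$ whenever $\Delta(L)\neq\emptyset$, the mapping

$$E\ \mapsto\ E\{\Delta/x\}=\{L[P\leftarrow x] : L\in E,\ P\in\Delta(L)\}$$

on clauses is a *LOS*.

**Lemma 2.** *Some LOS maps $E$ to $E'$ iff $E'\sigma\subseteq E$ for some elementary $\sigma$.*

*Proof.* Let $E'=E\{\Delta/x\}$, with $t$ as in Definition 2. Suppose some $P\in\Delta(L)$ with $L\in E$ is non-empty. Then $t$ occurs in a literal without $x$, so $\{x/t\}$ is elementary, and it sends each literal of $E'$ back to the literal it came from. Otherwise $E'\subseteq E$ and $x\notin Var(E')$, so $\{x/y\}$ works for any variable $y\ne x$.

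Conversely, let $\sigma=\{x/t\}$ and put $\Delta(L)=\{Pos(K,x):K\in E',\ K\sigma=L\}$. If $K\sigma=L$, then $x\notin Var(L)$, $Pos(K,x)\subseteq Pos(L,t)$ and $L[Pos(K,x)\leftarrow x]=K$. Thus $\{\Delta/x\}$ is a LOS, and it maps $E$ to $E'$. ∎

In particular, every clause is fixed by some LOS, so chains can be padded to any greater length.

As in [9], $weight(\theta)$ is the least number of elementary substitutions whose product agrees with $\theta$ on $Dom(\theta)$. Some examples show what a formula for it must take into account.

- The swap $\{x/y,\ y/x\}$ needs an auxiliary variable and has weight 3.
- The substitution $\{x/y,\ y/x,\ z/x\}$ also has weight 3. It equals $\{y/z\}\{x/y\}\{z/x\}$, where the repeated target makes the auxiliary variable unnecessary.
- The substitution $\{x/g(y),\ y/g(g(y))\}$ has weight 2, although $y$ occurs in its own target. It equals $\{y/g(x)\}\{x/g(y)\}$, where one target is built from another.

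**Definition 3.** Let $S_\theta$ consist of the variables in $Dom(\theta)$ and all subterms of the targets, with equal terms identified. The rule system $\mathcal R_\theta$ on $S_\theta$ is as follows.

- If $u$ is a target, its premise sets are the singletons $\{x\}$ with $x\in Dom(\theta)$ and $x\theta=u$.
- If $u$ is not a target, its only premise set is the set of terms in $S_\theta$ that have $u$ as an immediate argument.

We put $\tau(\theta)=ax(\mathcal R_\theta)$.

A selection for $\mathcal R_\theta$ amounts to choosing, for each target $u$, a *representative* $\rho(u)\in Dom(\theta)$ with $\rho(u)\theta=u$. We denote its digraph by $G_\rho$. It has a *binding arc* $\rho(u)\to u$ for each target $u$, and an *argument arc* $v\to u$ whenever $u$ is an immediate argument of $v$ and is not a target. Argument arcs decrease the size of terms, so every cycle contains a binding arc.

**Theorem 1.** *For every substitution, $weight(\theta)=|\theta|+\tau(\theta)$. Moreover, given a finite set of variables $V\supseteq Dom(\theta)$ and a generating set $T$ of $\mathcal R_\theta$, one can find in polynomial time $|\theta|+|T|$ elementary substitutions whose product agrees with $\theta$ on $V$.*

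*Proof.* We number the factors from the right. For $\sigma_j=\{x_j/t_j\}$, put $\eta_j=\sigma_j\cdots\sigma_1$, let $\eta_0$ be the identity, and put $v_j=t_j\eta_{j-1}$. Then $x_j\eta_j=v_j$, and $z\eta_j=z\eta_{j-1}$ for $z\ne x_j$. We say that step $j$ *writes* $v_j$ into $x_j$. Thus $z\eta_j$ is the last term written into $z$ up to step $j$, or $z$ itself if there is none.

*Lower bound.* Suppose that $\sigma_1,\dots,\sigma_n$ are elementary and that $\eta_n$ agrees with $\theta$ on $Dom(\theta)$. Every $x\in Dom(\theta)$ is written at least once. Let $\lambda(x)$ be the last step that writes into $x$, so that $v_{\lambda(x)}=x\theta$. Put

$$T=S_\theta\cap\{v_j : j\notin\lambda(Dom(\theta))\}.$$

Then $|T|\le n-|\theta|$. For each target $u$, let $\rho(u)$ be its preimage in $Dom(\theta)$ with least $\lambda$. By Lemma 1 it suffices to prove that $G_\rho-T$ is acyclic.

A cycle of $G_\rho-T$ would split into segments

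$$x\to u_0\to u_1\to\dots\to u_r=y\qquad(r\ge0),$$

where $x=\rho(u_0)$, the other arcs are argument arcs, and $y\in Dom(\theta)$ begins the next segment. We show that $\lambda(x)<\lambda(y)$ on every such segment, which is impossible around a cycle.

Let $j=\lambda(x)$, so $u_0=t_j\eta_{j-1}$. Descend in $t_j$ along the argument positions that lead from $u_0$ through $u_1,\dots,u_r$. Since $u_r$ is a variable, this descent meets a variable $z$ of $t_j$ at some depth $i\le r$, and $z\eta_{j-1}=u_i$. As $\sigma_j$ is elementary, $z\ne x$.

Suppose $z$ was written before step $j$, and let $h<j$ be the last such step. Then $u_i=v_h$. Since $u_i\notin T$, we have $z\in Dom(\theta)$ and $h=\lambda(z)$, so $u_i=z\theta$ is a target. No argument arc enters a target, hence $i=0$. But then $\lambda(z)<\lambda(x)$ contradicts $x=\rho(u_0)$.

So $z$ was not written before step $j$, and $u_i=z$. A variable has no arguments, hence $i=r$ and $z=y$. Since also $y\ne x$, no step up to and including $j$ writes into $y$. Therefore $\lambda(y)>j$.

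*Upper bound.* Choose $\rho$ with $G_\rho-T$ acyclic. Deleting from $G_\rho$ the arcs that enter $T$ leaves an acyclic digraph on $S_\theta$. Fix a linear order $\prec$ in which its arcs go forward. For $u\in T$, choose distinct variables $z_u$ outside $V\cup Ran(\theta)$.

The first $|T|$ steps are the elementary substitutions $\{z_u/u\}$. They are followed by one step $\{x/e_x(x\theta)\}$ for each $x\in Dom(\theta)$, in the order $\prec$. Here $e_x(u)$ is defined by the first case that applies:

1. If $u\in T$, then $e_x(u)=z_u$.
2. If $u$ is a target and $\rho(u)\prec x$, then $e_x(u)=\rho(u)$.
3. If $u$ is a variable, then $e_x(u)=u$.
4. If $u=f(u_1,\dots,u_k)$ with $k\ge0$, then $e_x(u)=f(e_x(u_1),\dots,e_x(u_k))$.

We claim that $x\prec u$ whenever the recursion from $x\theta$ reaches $u$ in case 3 or 4. Such a term $u$ is outside $T$, so the arcs entering it go forward. If $u$ is a target, then $x=\rho(u)$ or $x\prec\rho(u)$, and $\rho(u)\prec u$. Otherwise $u$ was reached as an argument of some $v$ in case 4, and by induction $x\prec v\prec u$. This proves the claim.

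It follows that $x$ does not occur in $e_x(x\theta)$, so the step is elementary. When the step is taken, each $z_u$ holds $u$. By induction along $\prec$, each representative $\rho(u)$ used in case 2 holds $u$. By the claim, the variables used in case 3 have not been written. Hence the step writes $x\theta$ into $x$. The variables of $V-Dom(\theta)$ are never written, so the product agrees with $\theta$ on $V$. Finally, $e_x(x\theta)$ is no larger than $x\theta$, and the construction takes polynomial time. ∎

## 4 The Exact Value of the Quasi-metric

The distance $dc(C_2,C_1)$ is the least length of a chain of LOS leading from $C_2$ to $C_1$, and is $+\infty$ if there is none. It is zero exactly when $C_1=C_2$. Its reduction to weights is outlined in [9, Theorem 2]. We include the argument and insert the value given by Theorem 1.

**Theorem 2.** *If $C_1\ne C_2$, then*

$$dc(C_2,C_1)=\min_\theta\ \max\{1,\ |\theta|+\tau(\theta)\},$$

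*where $\theta$ ranges over the matchers from $C_1$ to $C_2$ and $\min\emptyset=+\infty$.*

*Proof.* By Lemma 2, a chain of length $n\ge1$ gives elementary substitutions with $C_1\sigma_n\cdots\sigma_1\subseteq C_2$. The restriction $\theta$ of their product to $Var(C_1)$ is a matcher, and Theorem 1 gives $n\ge|\theta|+\tau(\theta)$.

Conversely, let $\theta$ be a non-empty matcher. Theorem 1, with $V=Var(C_1)$, gives $n=|\theta|+\tau(\theta)$ elementary substitutions with $C_1\sigma_n\cdots\sigma_1\subseteq C_2$. Put $E_0=C_2$ and $E_j=C_1\sigma_n\cdots\sigma_{j+1}$ for $1\le j\le n$. Then $E_j\sigma_j\subseteq E_{j-1}$ and $E_n=C_1$, so Lemma 2 gives a chain of length $n$. If the empty substitution is a matcher, then $C_1\subseteq C_2$, and one LOS suffices by Lemma 2. ∎

Each $E_j$ with $j\geq1$ has at most $|C_1|$ literals, and each of these has an instance in $C_2$. The chain therefore has polynomial size.

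The set $Dom(\theta)\cap Ran(\theta)$ always generates $\mathcal R_\theta$. Indeed, every cycle of $G_\rho$ passes through the tail of a binding arc, and this variable, being also the head of an arc, occurs in a target. Hence

$$|\theta|\ \le\ |\theta|+\tau(\theta)\ \le\ |\theta|+|Dom(\theta)\cap Ran(\theta)|\ \le\ 2|\theta|.\tag{2}$$

This recovers the estimate behind (1). For unary function symbols, $\tau$ has a closed form. Let $G_\theta$ be the union of all the digraphs $G_\rho$.

**Proposition 1.** *Suppose every function symbol in the targets of $\theta$ has arity at most one. Then $\tau(\theta)$ is the number of cycles of $G_\theta$ on which every target has exactly one preimage in $Dom(\theta)$.*

*Proof.* Each vertex of $G_\theta$ has at most one outgoing arc, so its cycles are pairwise disjoint. A cycle of the stated kind belongs to every $G_\rho$. Any other cycle contains a binding arc $x\to u$ where $u$ has a second preimage, and it disappears if we take $\rho(u)\ne x$. These choices do not conflict, because the cycles are disjoint. Now apply Lemma 1. ∎

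## 5 Programs

A *composed LOS* is a finite set $\Theta$ of LOS. To apply it to a program, one chooses for each clause a member of $\Theta$ that does not make the clause empty, and collects the resulting clauses [9]. The distance $dp(P_1,P_2)$ is the least $n$ such that $P_2\Theta_1\dots\Theta_n\subseteq P_1$ for some composed LOS, suitably applied. It is $+\infty$ if there is no such $n$, and zero exactly when $P_2\subseteq P_1$.

We can now state the main result.

**Theorem 3.** *Let $P_1$ and $P_2$ be programs and let $n\ge1$. The following statements are equivalent.*

1. *There is a chain of $n$ composed LOS with $P_2\Theta_1\dots\Theta_n\subseteq P_1$.*
2. *$dp(P_1,P_2)\le n$.*
3. *For every $D\in P_2$ there are $C\in P_1$ and a matcher $\theta$ from $C$ to $D$ with $|\theta|+\tau(\theta)\le n$.*

*Proof.* Statement 1 implies statement 2 by definition.

Assume statement 2 and follow a clause $D\in P_2$ along a shortest chain. It ends at some $C\in P_1$ with $dc(D,C)\le n$. If $C=D$, take the empty matcher. Otherwise apply Theorem 2. This gives statement 3.

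Assume statement 3. By Theorem 2 and padding, each $D\in P_2$ has a chain of exactly $n$ LOS ending in $P_1$. No clause on it is empty, because every LOS fixes the empty clause and $P_1$ does not contain it. Let $\Theta_1$ consist of the first operators of these chains, each applied to its own clause. Every clause of the resulting program has a chain of $n-1$ LOS ending in $P_1$. If several clauses have become equal, keep any one of their chains. Repeating this $n$ times proves statement 1. ∎

The passage from clauses to programs is the max–min principle of [9, Theorem 7]. Statement 3 holds for some $n$ iff $P_1\succeq P_2$. Thus Theorem 3 contains the equivalence in [9, Theorem 6] between subsumption, the existence of a chain and the finiteness of $dp$. The remaining item of that theorem, on immediate consequence operators, comes from Maher [13] and is not used here.

## 6 Computing and Estimating Closeness

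A clause is *acyclic* if its literals can be made the nodes of a tree in which, for each variable, the literals containing it form a connected subtree. Such a tree can be found in polynomial time when it exists; see [22] for this notion. Unit clauses are acyclic, and so are clauses whose literals share no variables. To *approximate* a distance within a factor $\gamma$ is to output a number between the distance and $\gamma$ times the distance.

**Theorem 4.** *Let $P_1$ and $P_2$ be programs and let $n\ge1$.*

1. *The problem $dp(P_1,P_2)\le n$ is in NP and can be decided in time $N^{O(n)}$.*
2. *If $P_1$ consists of unit clauses, it can be decided in time $2^{O(n\log(n+1))}N^{O(1)}$. If, in addition, all function symbols have arity at most one, $dp$ is computable in polynomial time.*
3. *If the clauses of $P_1$ are acyclic, one can decide in polynomial time whether $dp(P_1,P_2)$ is finite and, if it is, find a chain of length at most $2\,dp(P_1,P_2)$.*

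*Proof.* (1) By Theorem 3, a certificate gives for each $D\in P_2$ a clause $C\in P_1$, a matcher $\theta$ and a generating set $T$ with $|\theta|+|T|\le n$. The targets are subterms of $D$. So the certificate has polynomial size, and there are $N^{O(n)}$ candidates for each $D$.

(2) A unit clause has at most $|D|$ matchers to $D$. A matcher with $|\theta|\le n$ has at most $2^n$ choices of $\rho$. For each choice, test whether $fvs(G_\rho)\le k$, where $k=n-|\theta|$. This takes time $4^kk!\,N^{O(1)}$ by the algorithm of Chen et al. [5]. The second assertion follows from Proposition 1.

(3) We first find a matcher from $C$ to $D$ with the fewest bindings, by the usual dynamic programming on the tree of $C$. For each $L\in C$, at most $|D|$ maps $\mu:Var(L)\to Term$ satisfy $L\mu\in D$. Root the tree and charge each variable to the highest literal containing it. Define

$$c(L,\mu)=\#\{x\text{ charged to }L: x\mu\ne x\}+\sum_{K\text{ child of }L}\ \min_\nu c(K,\nu),$$

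where $\nu$ ranges over the maps for $K$ that agree with $\mu$ on common variables. By connectedness, maps that agree along the edges of the tree combine into a matcher. So the least value at the root is the least number of bindings, or $+\infty$ if there is no matcher.

Let $m$ be the maximum over $D\in P_2$ of the minimum over $C\in P_1$ of these values. If $m=+\infty$ there is no chain, and if $P_2\subseteq P_1$ the empty chain will do. Otherwise Theorem 3 gives $dp(P_1,P_2)\ge\max\{1,m\}$. With the generating sets $Dom(\theta)\cap Ran(\theta)$, the constructions in Theorems 1–3 produce a chain of length at most $\max\{1,2m\}$ in polynomial time. ∎

We turn to lower bounds. They use the fixed language $\mathcal L_0$ with a constant $0$, a binary function symbol $f$ and a unary predicate $p$. We write

$$\langle t_1,\dots,t_k\rangle=f(t_1,f(t_2,\dots f(t_{k-1},t_k)\dots)),\qquad \langle t\rangle=t,$$

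and use the numerals $\bar0=0$ and $\overline{i+1}=f(0,\bar i)$.

The clauses built below have only positive literals. Negating their literals and adding the head $p(0)$ to both changes neither the matchers nor acyclicity. So the results also hold for definite clauses and, through programs with one clause, for $dp$.

The first lemma shows that every rule system is realized by a pair of clauses, in two ways.

**Lemma 3.** *Let $\mathcal R$ be a rule system on $S\ne\emptyset$, and let $r=\sum_s|\mathcal R(s)|$. In polynomial time one can construct over $\mathcal L_0$:*

1. *unit clauses $C_1\succeq C_2$ whose matcher has $r$ bindings and with $dc(C_2,C_1)=r+ax(\mathcal R)$;*
2. *clauses $C_1\succeq C_2$ such that no two literals of $C_1$ share a variable and $dc(C_2,C_1)=|S|+ax(\mathcal R)$.*

*Proof.* Both parts use the same gadget. Take a finite set of variables $X$, a surjection $h:X\to S$, sets $B_s\subseteq X$, and distinct variables $y_s\notin X$ for $s\in S$. Put

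$$u_s=\langle b_1,\dots,b_k,y_s,y_s\rangle,\qquad \theta=\{x/u_{h(x)}:x\in X\},$$

where $b_1,\dots,b_k$ lists $B_s$. Given representatives $\rho$, write $\rho_s=\rho(u_s)$. Let $F_\rho$ be the digraph on $S$ with an arc $s\to s'$ iff $\rho_{s'}\in B_s$. We claim that $fvs(G_\rho)=fvs(F_\rho)$.

Every non-variable subterm of $u_s$ contains $y_s$ and no other $y_{s'}$. So it occurs in no other target, and no proper subterm of a target is a target. Variables other than the representatives have no outgoing arcs and can be discarded. The remaining vertices form disjoint blocks $Z_s$, each consisting of $\rho_s$ and the non-variable subterms of $u_s$. The block $Z_s$ is a directed path starting at $\rho_s$. Apart from these paths, there is an arc from $Z_s$ to $\rho_{s'}$ exactly when $s\to s'$ in $F_\rho$, and there are no other arcs.

Hence every cycle of $F_\rho$ lifts to a cycle of $G_\rho$ within the blocks it visits. Every cycle of $G_\rho$ projects to a closed walk of $F_\rho$ and contains $\rho_s$ for each block $Z_s$ it meets. A feedback set $Y$ of $F_\rho$ therefore gives the feedback set $\{\rho_s:s\in Y\}$ of $G_\rho$. A feedback set $T$ of $G_\rho$ gives the feedback set $\{s:Z_s\cap T\ne\emptyset\}$ of $F_\rho$. This proves the claim.

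(1) Take a variable $x_{s,A}$ for each $s\in S$ and $A\in\mathcal R(s)$. Put $h(x_{s,A})=s$ and $B_s=\{x_{s',A}:s\in A\}$. The choices of $\rho$ correspond to the selections $\alpha$ through $\rho_s=x_{s,\alpha(s)}$, and then $F_\rho=H_\alpha$. Thus $\tau(\theta)=ax(\mathcal R)$. Let $C_1=\{p(\langle x_1,\dots,x_r\rangle)\}$, where $x_1,\dots,x_r$ lists $X$, and let $C_2=C_1\theta$. The only matcher is $\theta$, and Theorem 2 applies.

(2) Identify $S$ with $\{1,\dots,|S|\}$ and take a variable $x_s$ for each $s$. For $A=\{a_1,\dots,a_k\}$, put $u_{s,A}=\langle x_{a_1},\dots,x_{a_k},y_s,y_s\rangle$. Define

$$C_1=\{p(f(\bar s,x_s)):s\in S\},\qquad C_2=\{p(f(\bar s,u_{s,A})):s\in S,\ A\in\mathcal R(s)\}.$$

The matchers are exactly the substitutions $\theta_\alpha=\{x_s/u_{s,\alpha(s)}:s\in S\}$, one for each selection $\alpha$. Each is an instance of the gadget with a single choice of $\rho$, and $F_\rho$ is $H_\alpha$ with its arcs reversed. So $\tau(\theta_\alpha)=fvs(H_\alpha)$. Theorem 2 and Lemma 1 finish the proof. ∎

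To reach the factor two, we need rule systems that require either very few axioms or almost all of $S$. We start from the following standard consequence of the PCP theorem [3] and parallel repetition [18], in the regular form of Feige [7].

**Label Cover.** *For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ and positive integers $d,d'$ for which the following problem is NP-hard. The input is a bipartite graph $(U,W,E)$, with degree $d$ on $U$ and $d'$ on $W$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge $uw$. A labelling $\ell$ of $U$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. One must distinguish the case where some labelling satisfies all edges from the case where every labelling satisfies at most $\delta|E|$ edges.*

**Lemma 4.** *For every integer $q\ge3$, it is NP-hard to distinguish rule systems with $ax(\mathcal R)\le|S|/q$ from those with $ax(\mathcal R)>(1-2/q)|S|$.*

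*Proof.* Take a Label Cover instance with $\delta<1/(q^3\ln^2q)$. Let $Q$ be the set of maps $\Sigma\to\{0,\dots,q-1\}$, and let $S=U\times Q$.

For $u\in U$, let $Nb(u)$ be the set of vertices of $U$ that have a common neighbour with $u$. It includes $u$. A *local labelling at $u$* is a map $\ell:Nb(u)\to\Sigma$ such that $\pi_{uw}(\ell(u))=\pi_{u'w}(\ell(u'))$ whenever $w$ is a common neighbour of $u$ and $u'$. The premise sets of $(u,g)$ are the singleton $\{(u,g)\}$ and the sets

$$A_\ell=\{(u',g')\in S: u'\in Nb(u),\ g'(\ell(u'))=0\},$$

one for each local labelling $\ell$ at $u$. Since $|Nb(u)|\le dd'$, the construction takes polynomial time.

Suppose a labelling $\ell$ satisfies all edges. The set $T=\{(u,g):g(\ell(u))=0\}$ has size $|S|/q$. The restriction of $\ell$ to each $Nb(u)$ is a local labelling whose premise set lies in $T$. So $T$ generates $\mathcal R$.

Conversely, suppose $T$ generates $\mathcal R$ and $|T|\le(1-2/q)|S|$. We construct a labelling that satisfies more than $\delta|E|$ edges. Put $X_u=\{g:(u,g)\notin T\}$, and call $u$ *heavy* if $|X_u|\ge|Q|/q$. The other vertices account for at most $|S|/q$ elements of $S-T$, so at least $|U|/q$ vertices are heavy. For heavy $u$, let

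$$\Lambda_u=\{a\in\Sigma: g(a)\ne0\text{ for all }g\in X_u\}.$$

Then $1/q\le|X_u|/|Q|\le(1-1/q)^{|\Lambda_u|}$, which gives $|\Lambda_u|\le q\ln q$.

Let $u$ and $u'$ be heavy vertices, possibly equal, with a common neighbour $w$. We claim that

$$\pi_{uw}(\Lambda_u)\cap\pi_{u'w}(\Lambda_{u'})\ne\emptyset.\tag{3}$$

In a list deriving $S-T$ from $T$, consider the first element whose first coordinate is $u$ or $u'$. By symmetry we may call it $(u,g)$. The premise set used for it contains no element of $S-T$ with first coordinate $u$ or $u'$. So it is not $\{(u,g)\}$, and must be $A_\ell$ for some local labelling $\ell$ at $u$. For the same reason, no $g'\in X_u$ vanishes at $\ell(u)$, and no $g'\in X_{u'}$ vanishes at $\ell(u')$. Hence $\ell(u)\in\Lambda_u$ and $\ell(u')\in\Lambda_{u'}$. These labels have the same projection to $w$, which proves (3). Taking $u'=u$ shows that $\Lambda_u\neq\emptyset$.

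Give each heavy $u$ a uniformly random label from $\Lambda_u$. For each $w$ with a heavy neighbour, fix one such neighbour $u'$ and give $w$ the label $\pi_{u'w}(b)$, with $b$ uniform in $\Lambda_{u'}$. Make all these choices independently, and label the remaining vertices arbitrarily. By (3), each edge at a heavy vertex is satisfied with probability at least $(q\ln q)^{-2}$. By regularity, there are at least $|E|/q$ such edges. So some labelling satisfies at least $|E|/(q^3\ln^2q)>\delta|E|$ edges. ∎

The next result shows that the factor in Theorem 4(3) is optimal.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $dc(C_2,C_1)$ within $2-\varepsilon$ over $\mathcal L_0$. This holds even if $C_1\succeq C_2$ and no two literals of $C_1$ share a variable.*

*Proof.* By Lemma 4 and Lemma 3(2), it is NP-hard to distinguish $dc\le(1+1/q)|S|$ from $dc>(2-2/q)|S|$. The ratio $(2q-2)/(q+1)$ exceeds $2-\varepsilon$ for large $q$. ∎

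For unit clauses there is only one matcher, and all the difficulty lies in $\tau$.

**Theorem 6.** *Consider unit clauses $C_1\succeq C_2$ over $\mathcal L_0$, with matcher $\theta$.*

1. *Deciding $dc(C_2,C_1)\le n$ is NP-complete.*
2. *Deciding $dc(C_2,C_1)\le|\theta|+k$ is W[P]-complete with parameter $k$.*
3. *Assuming the Unique Games Conjecture, approximating $dc$ within $2-\varepsilon$ is NP-hard for every $\varepsilon\in(0,1)$.*

*Proof.* Given a digraph $H$ on $S$, give each vertex its set of in-neighbours as its only premise set. Lemma 3(1) yields unit clauses with $dc=|S|+fvs(H)$. Computing $fvs$ is NP-hard [8], so part 1 follows with Theorem 4(1).

Svensson [20, Theorem 1.1] proved, assuming the conjecture, that for every small $\beta>0$ it is NP-hard to distinguish $fvs(H)\le\beta|S|$ from $fvs(H)\ge(1-\beta)|S|$. This gives part 3.

For part 2, Lemma 3(1) is a reduction from Minimum Axiom Set that preserves $k$. For membership in W[P], guess at most $k$ elements of $S_\theta$, using $O(k\log N)$ bits, and check in polynomial time that they generate $\mathcal R_\theta$. ∎

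A proof of the Unique Games Conjecture has been announced in [16]. That result removes the assumption from part 3.

Without acyclicity the factor two is lost, even when subsumption is known in advance.

**Theorem 7.** *Given clauses $C_1,C_2$ over $\mathcal L_0$ and a matcher from $C_1$ to $C_2$, it is NP-hard to distinguish the case where $dc(C_2,C_1)$ equals the lower bound in (1) from the case where it equals the upper bound. For every $\varepsilon\in(0,1)$, it is also NP-hard to approximate $dc$ on such inputs within $|Var(C_1)|^{1-\varepsilon}$.*

*Proof.* We reduce from 3-colourability [8]. Let $(U,E)$ be a non-empty graph without isolated vertices, with its edges oriented arbitrarily. Regard its vertices as variables, and take further variables $z,y_1,\dots,y_M$ with $M\ge1$. The clause $C_1$ consists of

$$p(\langle\bar0,z,u,v\rangle)\quad(uv\in E),\qquad p(\langle\bar i,z,y_i\rangle)\quad(1\le i\le M).$$

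The clause $C_2$ consists of

$$p(\langle\bar0,\bar0,\bar a,\bar b\rangle)\quad(a,b\in\{1,2,3\},\ a\ne b),\qquad p(\langle\bar0,\bar1,0,0\rangle),$$

$$p(\langle\bar i,\bar0,y_i\rangle),\qquad p(\langle\bar i,\bar1,f(y_i,y_i)\rangle)\quad(1\le i\le M).$$

Put $m=|U|+1$. The two bounds in (1) are $m$ and $m+2M$. Matching preserves the first component of each tuple, so every matcher sends $z$ to $\bar0$ or $\bar1$.

The matchers sending $z$ to $\bar0$ fix every $y_i$ and correspond to the proper 3-colourings. Their targets are ground, so $|\theta|+\tau(\theta)=m$.

Exactly one matcher sends $z$ to $\bar1$, and we supply it with the input. It sends $U$ to $0$ and each $y_i$ to $f(y_i,y_i)$. The only cycles of its digraphs are the $M$ disjoint cycles $y_i\to f(y_i,y_i)\to y_i$. So $|\theta|+\tau(\theta)=m+2M$.

By Theorem 2, $dc=m$ if the graph is 3-colourable, and $dc=m+2M$ otherwise. For $M=m^{\lceil1/\varepsilon\rceil}$, the ratio exceeds $(m+M)/m\ge(m+M)^{1-\varepsilon}$, and $m+M=|Var(C_1)|$. ∎

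## 7 Related Work and Examples

Several distances between first-order objects have been proposed; see the survey [15]. Hutchinson [11] already built pseudometrics from the substitutions that arise in subsumption. The operators, $dc$, $dp$, the notion of weight and the reduction of the distances to weights all come from [9].

For substitutions that only map variables to variables, elementary substitutions are the idempotent maps of defect one. Iwahori [12] and Howie [10] proved that the least number of these needed for a singular map of a finite set is the number of moved points plus the number of cyclic orbits. Cameron et al. [4] study restricted sets of such generators. Proposition 1 gives the same count in the variable case, and Theorem 1 extends it to arbitrary terms.

Reading the steps as instructions turns the weight into a version of the parallel assignment problem. Sethi [19] showed that minimizing the number of temporaries for fixed right-hand sides is NP-complete. May [14] studied a finer cost, which is governed by isolated cycles for invertible functions of one variable. Aho, Johnson and Ullman [2] used feedback sets to prove hardness of code generation with common subexpressions. The link between temporaries and cycles is therefore classical, and Theorem 6(1) follows Sethi's idea. What Theorem 1 adds is an exact value when a step may use any term not containing the variable it writes, so that shared subterms, finished targets and repeated targets can all be exploited.

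The encoding of labels in Lemma 4 is a biased long code, as used by Dinur, Guruswami, Khot and Regev [6] for hypergraph vertex cover, and the final random labelling is standard. In our setting the order of derivation supplies the consistency condition (3) directly.

The following example shows the effect of sharing. For $m\ge2$, let $w=\langle x_1,\dots,x_m\rangle$ and

$$C_1=\{p(w)\},\qquad C_2=\{p(\langle f(\bar1,w),\dots,f(\bar m,w)\rangle)\}.$$

The bounds (1) give only $0\le dc\le2m$. Every variable occurs in every target, so the digraph of dependencies between variables is complete, with loops. However, every cycle of $G_\rho$ passes through $w$. Hence $\tau=1$ and $dc(C_2,C_1)=m+1$.

For the pair $\{p(x_1,x_2)\}$ and $\{p(f(x_1,x_2),f(x_2,x_1))\}$ considered in [9], there are two disjoint cycles, $x_1\to f(x_1,x_2)\to x_1$ and $x_2\to f(x_2,x_1)\to x_2$. Together with (2), they give the value $2+2=4$ reported there.

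The formula also shows how $dc$ depends on the names of variables. If $C_1\succeq C_2$, $C_1\ne C_2$ and the clauses share no variable, then $\tau=0$ for every matcher and $dc=\max\{1,|Var(C_1)|\}$. Our hardness results therefore concern clauses with common variables, such as the successive hypotheses of one learning process.

## 8 Conclusions and Future Work

Theorem 3 turns the operational characterization of subsumption into an exact criterion for every chain length. A matcher costs one operator for each binding and one for each axiom needed by its rule system, subject to a minimum of one operator between distinct clauses. For acyclic clauses, this gives a polynomial-time estimate within a factor of two, which is optimal unless P = NP.

Two questions remain open. For acyclic function-free clauses, Proposition 1 gives $\tau(\theta)\le|\theta|/2$, so the factor improves to $3/2$, and we do not know whether that is optimal. Our shortest chains also use up to $\tau(\theta)$ auxiliary variables, and it would be useful to know how the length grows when only a fixed number is available.
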